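# Outgoing synapses can lift the decoding limit set by synaptic coarse-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the synapses onto a decision neuron are strongly coarse-tuned, its accuracy saturates with the population size $N$. Can the neuron's outgoing synapses remove this limit? We add a coarse-tuned feedback projection to the recurrent model of Hendler, Segev and Shamir. We keep their approximation of independent Gaussian input fields and allow no synaptic plasticity. Accuracy is measured by the signal-to-noise ratio ($SNR$) equivalent to the disorder-averaged error.

For uniform mean weights and strong or moderate coarse-tuning, we optimize over all processing neurons with odd input-output rules, with no limit on time or precision. We prove that the optimal $SNR^2$ is asymptotic to $q_*(\Lambda_{\rm in}+\Lambda_{\rm out})$. Here $\Lambda_{\rm in}$ and $\Lambda_{\rm out}$ are the summed precisions of the decision neuron's incoming and outgoing synapses, and $q_*$ solves a scalar equation. A simple circuit of sign neurons with matched delays already restores $SNR^2\propto N$ with a strongly coarse-tuned readout, if each feedback weight has a relative error of order one. Finally, without feedback and with non-symmetric recurrent weights, the optimal accuracy has two distinct plateaus: one for $1\ll T\ll N$ parallel updates and a higher one for $T\gg N$. We determine both.

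## I. Introduction

A perceptual decision must eventually pass through the synapses of the neurons that report it. A decoder can exploit neuronal heterogeneity to overcome correlated noise [1], but only if its weights are accurate. Real synapses, however, change substantially and spontaneously [2].

Hendler, Segev and Shamir [3] modeled this imprecision by adding quenched noise of variance $\kappa^2N^{\gamma-1}$ to weights of order $1/N$. They found that the $SNR^2$ of the optimal linear decoder is linear in $N$ for weak coarse-tuning ($\gamma=-1$), sublinear for moderate coarse-tuning ($-1<\gamma<0$), and bounded for strong coarse-tuning ($\gamma=0$). They argued that an added feedforward or recurrent layer cannot remove the bound, because that layer must itself be read through coarse-tuned weights. This resembles von Neumann's observation that a circuit is no more reliable than its last gate [4].

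In these architectures the decision neuron only receives input. If it also projects back, the network can observe the effect of its own activity on the decision. Since the errors in the weights are frozen, the network might then compensate for them. The difficulty is that the observation, and all the processing that follows it, also pass through coarse-tuned synapses.

Feedback has been used against disorder before. It suppresses recurrent disorder in balanced networks whose readout is exact [5]. It also allows plasticity rules to bring forward and backward weights into agreement [6, 7]. To our knowledge, the best accuracy has not been determined when the readout itself is imprecise and no weight may change.

Here we determine that accuracy. We first define the network and a broad class of dynamics. We then give a bound that holds for every processing layer, a simple circuit that escapes saturation, and the exact asymptotic optimum. Last, we study how accuracy depends on processing time. The analysis builds on Nishimori's gauge symmetry [8] and on the solution of the binary spiked matrix model [9]. The proofs are in the appendices.

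## II. Statistical model of the network

| Symbol | Meaning |
|---|---|
| $\Gamma_0$ | Squared $SNR$ of one input field |
| $\gamma,\kappa$ | Coarse-tuning scaling and magnitude of the readout |
| $\gamma',\kappa'$ | The same for the feedback |
| $\eta$ | Correlation between reciprocal recurrent weights |
| $\lambda$ | Ferromagnetic bias relative to the disorder |
| $\Lambda_{\rm in},\Lambda_{\rm out}$ | Summed precisions of the readout and feedback |
| $Q$ | Standard Gaussian tail probability |
| $T$ | Number of parallel updates |

A processing layer of $N$ neurons receives the input of a two-interval discrimination task. Following [3], when the target comes first the input fields are independent, with

$$
h_i\sim\mathcal N(h_0,\Delta^2),\qquad h_0>0,\qquad \Gamma_0=h_0^2/\Delta^2 .
$$

Exchanging the intervals replaces $h$ by $-h$.

The recurrent weights are $J_{ij}=J_0/N+JW_{ij}$, with $J>0$ and $\lambda=J_0/J>0$. The matrix $W$ is centered Gaussian, with

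$$
\mathbb E\,W_{ij}W_{kl}=(\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk})/N,\qquad -1<\eta\le1 .
$$

The case $\eta=1$ gives the symmetric Sherrington–Kirkpatrick couplings of [3]. The case $\eta=0$ gives independent synapses.

A decision neuron reads the layer through weights $\tilde w$ and projects back through weights $\tilde v$:

$$
\tilde w_i=\frac1N+\kappa N^{(\gamma-1)/2}\xi_i,\qquad
\tilde v_i=\frac1N+\kappa' N^{(\gamma'-1)/2}\zeta_i .
$$

The vectors $\xi,\zeta$ are standard Gaussian, and $h,W,\xi,\zeta$ are independent. The overall scale of $\tilde v$ plays no role. All parameters other than $N$ and $T$ are fixed as $N\to\infty$.

We define the precision of a synapse as its squared mean divided by its variance. Summing over each projection gives

$$
\Lambda_{\rm in}=\frac{N^{-\gamma}}{\kappa^2},\qquad
\Lambda_{\rm out}=\frac{N^{-\gamma'}}{\kappa'^2},\qquad
\Lambda=\Lambda_{\rm in}+\Lambda_{\rm out}.
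$$

When the feedback is absent we set $\tilde v=0$ and $\Lambda_{\rm out}=0$.

## III. The readout model

At each step $t=1,\dots,T$, neuron $i$ emits a real activity $x_i(t)$. The resulting recurrent input, decision and feedback input are

$$
u_i(t)=\sum_jJ_{ij}x_j(t),\qquad s(t)=\operatorname{sign}\big(\tilde w\cdot x(t)\big),\qquad b_i(t)=\tilde v_i\,s(t),
$$

with $\operatorname{sign}0=0$. We call the dynamics *admissible* if

$$
x_i(t)=f_{i,t}\Big(h_i,\ \big(u_i(r),b_i(r)\big)_{r<t}\Big),
\tag{1}
$$

where each $f_{i,t}$ is measurable and changes sign when all its arguments do. Thus a neuron sees only its own inputs and treats the two alternatives symmetrically. The rules may depend on the model parameters and on independent randomness, but not on the realization of the disorder.

This class contains sign and $\tanh$ neurons, leaky integration, adaptation and delays. It also contains Glauber updates, because symmetric thermal noise can be multiplied by $\operatorname{sign}h_i$ without changing its law.

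By symmetry we may assume that the target comes first. We define

$$
P_{\rm err}=\Pr\big(s(T)\ne+1\big)=Q(SNR).
$$

This is the relation between error and $SNR$ used in [3], except that we also average the error over the quenched disorder. We write $SNR_T$ for the supremum over admissible dynamics of duration $T$, and $SNR_{\max}=\sup_TSNR_T$.

## IV. Readout performance with feedback

### A. A bound for every processing layer

Reversing the signs of both $\tilde w$ and $\tilde v$ reverses the decision, but the processing layer cannot detect the change. This yields the following bound (Appendix A).

**Result 1.** *For every $N$ and $T$, and any dynamics of the form (1), odd or not,*

$$
SNR\le\sqrt{\Lambda_{\rm in}+\Lambda_{\rm out}} .
$$

*The bound still holds if the uniform mean of $\tilde w$ or $\tilde v$ is replaced by any vector of the same norm, even one tuned to $h$ and $W$.*

The saturation reported in [3] therefore holds for all such dynamics without feedback. It also survives strongly coarse-tuned feedback.

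### B. An echo network

We next show that feedback with $-1\le\gamma'<0$ removes the saturation. We use $n\le N$ memoryless sign neurons and keep the others silent. Neuron $j$ receives its input field at step $j$, and receives the feedback with a delay $d_j=2n+1-j$:

$$
x_j(t)=\operatorname{sign}\big(h_j\mathbf 1_{\{t=j\}}+\tilde v_j\,s(t-d_j)\big),\qquad s(t)=0\ \text{ for }t\le0 .
\tag{2}
$$

No feedback arrives during the first $n$ steps. At step $j\le n$ only neuron $j$ is active, so $s(j)=\operatorname{sign}(\tilde w_jh_j)$. At step $T=2n+1$ every neuron receives the echo of its own earlier activity. Hence $x_j(T)=\operatorname{sign}(\tilde v_j\tilde w_jh_j)$, and

$$
\tilde w\cdot x(T)=\sum_{j=1}^n|\tilde w_j|\,\operatorname{sign}(\tilde v_jh_j).
\tag{3}
$$

The signal crosses each readout synapse twice, so the random sign of that synapse cancels. The same principle is used to focus waves through disordered media [10, 11]. From Eq. (3) we obtain the following (Appendix B).

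**Result 2.** *Let $\mu=\big[1-2Q(\sqrt{\Gamma_0})\big]\big[1-2Q(\sqrt{\Lambda_{\rm out}/N})\big]$. If $\Lambda_{\rm in}\le N$, the network (2) has*

$$
P_{\rm err}\le e^{-n\mu^2/7}.
$$

*In particular, for $\gamma=0$, $-1\le\gamma'<0$ and $n=N$, it has $SNR^2=\Theta(N^{-\gamma'})$, the largest order allowed by Result 1.*

The linear and sublinear regimes of [3] thus reappear, now governed by the exponent of the outgoing synapses.

The case $\gamma'=-1$ is a natural one. Applied to a projection with a single presynaptic cell, the coarse-tuning rule of [3] gives weights $1+\kappa'\zeta_i$ whatever the scaling exponent. Up to an overall scale, this is our $\gamma'=-1$. The error then decays exponentially in $n$ for every fixed $\kappa'$, even if nearly half of the feedback weights have the wrong sign.

### C. Optimal performance

For a standard Gaussian $z$, let

$$
F(\Gamma)=\mathbb E\tanh(\Gamma+\sqrt\Gamma z)=\mathbb E\tanh^2(\Gamma+\sqrt\Gamma z).
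$$

For $\ell\ge0$, let $q(\ell)$ be the unique solution in $(0,1)$ of

$$
q=F(\Gamma_0+\ell q).
\tag{4}
$$

For $\ell=\lambda^2$, the order-parameter equations of [3] reduce to Eq. (4) on the Nishimori line, where the inverse temperature equals both $J_0/J^2$ and $h_0/\Delta^2$. Our main result is proved in Appendices C–F.

**Result 3.** *Let $-1<\gamma,\gamma'\le0$. As $N\to\infty$,*

$$
SNR_{\max}^2=\big(q_*+o(1)\big)\left(\frac{N^{-\gamma}}{\kappa^2}+\frac{N^{-\gamma'}}{\kappa'^2}\right),
\qquad q_*=q\!\left(\frac{2\lambda^2}{1+\eta}\right).
\tag{5}
$$

*Without feedback, the same formula holds with the second term omitted.*

An outgoing synapse therefore contributes exactly as much as an incoming synapse of the same precision. Feedback that is as coarse as the readout doubles the optimal $SNR^2$. The input fields and the recurrent connectivity enter only through $q_*$.

The gain relies on the feedback having its own errors. If $\tilde v=\tilde w$, as in an energy-based network, the proofs of the upper bounds apply with $\Lambda_{\rm out}=0$.

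## V. Impact of processing time

The factor $2/(1+\eta)$ in Eq. (5) has the same origin as $\Lambda_{\rm out}$. The processing neurons also have outgoing synapses, and for $\eta<1$ these are not copies of their incoming ones. However, one update multiplies the activity by the weight matrix, never by its transpose. The next result shows that the population as a whole cannot use its outgoing synapses quickly (Appendix G).

**Result 4.** *Suppose that the feedback is absent and $-1<\gamma\le0$. As $N\to\infty$,*

$$
\frac{SNR_T^2}{\Lambda_{\rm in}}\longrightarrow
\begin{cases}
q(\lambda^2), & \text{if } T\to\infty\text{ and }T/N\to0,\\[2pt]
q\big(2\lambda^2/(1+\eta)\big), & \text{if } T/N\to\infty .
\end{cases}
$$

The first plateau does not depend on the reciprocity $\eta$. The second is strictly higher whenever $\eta<1$.

The gap can be large for weak input. Appendix C shows that $q(\ell)\le\Gamma_0/(1-\ell)$ for $\ell<1$, whereas $q(\ell)\ge1-1/\ell$ for $\ell>1$. Hence, in the window

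$$
\sqrt{(1+\eta)/2}<J_0/J<1,
$$

the first plateau vanishes as $\Gamma_0\to0$ and the second does not. For example, with $\eta=0$, $J_0/J=0.9$ and $\Gamma_0=10^{-3}$, the two plateaus differ by a factor of more than 70.

The closest earlier results concern spiked matrices that are symmetric. For these, message passing is optimal among first-order methods with a fixed number of iterations [12, 13]. Recent work establishes its optimality among polynomials of degree $o(N)$ [14]. Arbitrary adaptive matrix-vector queries were treated in [15], which gives lower bounds logarithmic in $N$ for eigenvector approximation. The cost of lacking the transpose has been studied for other linear-algebra tasks [16]. Result 4 gives the exact accuracy attainable without the transpose, for arbitrary measurable updates and any diverging, sublinear number of steps.

## VI. Discussion

We found that the accuracy of a sign readout is limited by the summed precision of its incoming and outgoing synapses. Saturation is unavoidable in this model when that sum is bounded. When the readout is strongly coarse-tuned but the feedback is only weakly or moderately so, activity alone can remove the saturation.

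Hendler, Segev and Shamir favored the strong regime because weaker coarse-tuning of the feedforward weights eliminates response heterogeneity [3]. That argument does not constrain the feedback. In the echo network the input fields keep their order-one heterogeneity while $SNR^2$ grows linearly with $N$.

The constructions have costs. The echo network needs matched delays and neurons that are silent without input. Its delays, however, depend neither on the stimulus statistics nor on the disorder, and by Result 1 they cannot remove the saturation without feedback. The dynamics that attain the constant in Eq. (5) use exact arithmetic and long memory. They show that the bound is sharp, and we do not propose them as a biological mechanism.

Three quantities remain undetermined. For weak feedback coarse-tuning ($\gamma'=-1$) we have the order of $SNR^2$ but not its constant. We have not computed the crossover between the plateaus at $T\propto N$. We also do not know the shortest time in which Eq. (5) can be attained with feedback.

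## Appendix A: Gauge symmetry

In all bounds on performance we condition on the independent randomness, so the rules may be taken to be deterministic.

**Proof of Result 1.** Condition on $h$ and $W$. Replacing $(\tilde w,\tilde v)$ by $(-\tilde w,-\tilde v)$ leaves every $x(t)$ and $b(t)$ unchanged and reverses every $s(t)$, by induction on $t$.

Use $s(T)$ as a test between the law of $(\tilde w,\tilde v)$ and the law of its negative. This test has error $P_{\rm err}$ under both hypotheses. After dividing each weight by its standard deviation, the hypotheses are Gaussians with identity covariance and opposite means of norm $\sqrt\Lambda$. No test between them has average error below $Q(\sqrt\Lambda)$. ∎

**An equivalent inference problem.** For admissible dynamics the processing neurons can be reversed as well [8]. Draw independent uniform signs $\tau_0$ and $\tau=(\tau_1,\dots,\tau_N)$, and transform

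$$
h_i\to\tau_ih_i,\qquad J_{ij}\to\tau_i\tau_jJ_{ij},\qquad
(\tilde w_i,\tilde v_i)\to\tau_0\tau_i(\tilde w_i,\tilde v_i).
\tag{A1}
$$

By oddness and induction, the transformed network has activities $\tau_ix_i(t)$ and decisions $\tau_0s(t)$.

Multiply its fields by $h_0/\Delta^2$, divide its couplings by $J$, and divide its readout and feedback weights by their original standard deviations. This gives

$$
\theta=\Gamma_0\tau+\sqrt{\Gamma_0}\,z,\qquad A=\frac\lambda N\tau\tau^\top+W,
\tag{A2}
$$

$$
y^{\rm in}=\tau_0\delta_{\rm in}\tau+\xi,\qquad y^{\rm out}=\tau_0\delta_{\rm out}\tau+\zeta,
\tag{A3}
$$

where $\delta_{\rm in}^2=\Lambda_{\rm in}/N$ and $\delta_{\rm out}^2=\Lambda_{\rm out}/N$. Here $z,\xi,\zeta$ are standard Gaussian vectors and $W$ has its original law. All four are independent of each other and of the signs.

Thus $P_{\rm err}$ is the error of an estimator of $\tau_0$ from the data (A2)–(A3). The original network is the case in which all signs equal $+1$.

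## Appendix B: Error of the echo network

Up to a positive factor, Eq. (3) is a sum of $n$ independent copies of $|y|\beta$. Here $y\sim\mathcal N(\delta_{\rm in},1)$, and $\beta=\pm1$ is independent of $y$ with mean $\mu$. Since $\delta_{\rm in}\le1$ and $\mathbb E|y|\ge\sqrt{2/\pi}$, for $a\ge0$ we have

$$
\mathbb E e^{-a|y|\beta}=e^{a^2/2}\cosh(a\delta_{\rm in})-\mu\,\mathbb E\sinh(a|y|)\le e^{a^2}-a\mu\sqrt{2/\pi}.
$$

Take $a=\mu/3$. Then $e^{a^2}\le1+1.06a^2$, so the right side is at most $1-\mu^2/7$. Markov's inequality gives $P_{\rm err}\le e^{-n\mu^2/7}$.

For $-1\le\gamma'<0$ we have $N\mu^2=\Theta(N^{-\gamma'})$. The lower bound on $SNR^2$ follows from $-\log Q(x)\sim x^2/2$, and the upper bound is Result 1. ∎

## Appendix C: A message-passing dynamics

**The scalar channel.** Let $\tau_1$ be a uniform sign and $B$ a Brownian motion. The conditional mean of $\tau_1$, given the process $\Gamma\tau_1+B(\Gamma)$ up to time $\Gamma$, is $\tanh(\Gamma\tau_1+B(\Gamma))$. This is a martingale with second moment $F(\Gamma)$.

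The function $F$ is strictly increasing and concave [9], smooth for $\Gamma>0$, and has $F(0)=0$ and $F'(0)=1$. Concavity and comparison with the best linear estimator give

$$
\Gamma/(1+\Gamma)\le F(\Gamma)\le\Gamma .
$$

Since $F(\Gamma_0)>0$, concavity shows that Eq. (4) has a unique solution, at which $\ell F'<1$. Hence $q$ is smooth in $(\ell,\Gamma_0)$ and strictly increasing in $\ell$. Substituting the two bounds on $F$ into Eq. (4) gives the bounds on $q$ used in Sec. V.

**Gaussian conditioning.** Let $e_1,e_2,\dots$ be orthonormal vectors, each determined by $\tau$, $\theta$ and the earlier products $We_r$. Let $\Pi_t$ project onto the span of the vectors up to $e_t$. Then

$$
\sqrt N\,We_t=(I-\Pi_t)g_t+\sqrt{1+\eta}\,z_{tt}e_t+\sum_{r<t}\Big(\eta\sqrt N\,e_t^\top We_r+\sqrt{1-\eta^2}\,z_{rt}\Big)e_r ,
\tag{C1}
$$

where $g_t\in\mathbb R^N$ and the scalars $z_{rt}$ are standard Gaussian, independent of each other and of the past.

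For fixed vectors, the orthogonal invariance of $W$ reduces Eq. (C1) to the coordinate basis. There it is the regression of $W_{rt}$ on $W_{tr}$. Choosing linear measurements adaptively does not change the conditional law of a Gaussian vector given those measurements. The unused part $\Pi_tg_t$ is supplied as auxiliary noise.

**The iteration.** Define $q_t=F(\Gamma_t)$ and $\Gamma_{t+1}=\Gamma_0+\lambda^2q_t$. Then $q_t$ increases strictly to $q(\lambda^2)$. Starting from $\theta^0=\theta$, set

$$
m^t=\tanh\theta^t,\qquad \theta^{t+1}=\theta+\lambda Am^t-\eta\lambda^2(1-q_t)\,m^{t-1}.
\tag{C2}
$$

Quantities with negative indices are zero. With activities $m^t$, this is an admissible dynamics. It is a form of approximate message passing [17–19], and we include the standard analysis for completeness.

**Lemma 1.** *For fixed $t$ and $\epsilon>0$ there is $c>0$ such that, for large $N$, both $m^t\cdot\tau/N$ and $\|m^t\|^2/N$ lie within $\epsilon$ of $q_t$ with probability at least $1-e^{-cN}$.*

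By gauge symmetry, the same holds conditionally on any value of $\tau$.

*Proof.* Put $d^t=m^t-m^{t-1}$ and $D_t=q_t-q_{t-1}>0$. Apply Eq. (C1), indexed from zero, to the Gram–Schmidt vectors of $d^0,d^1,\dots$. Write $\simeq$ for equality up to a vector of norm $o(\sqrt N)$ in probability. We claim that

$$
\theta^{t+1}-\theta^t\simeq\lambda^2D_t\,\tau+\lambda\sqrt{D_t}\,g_t .
\tag{C3}
$$

Assume this for all smaller indices. Up to $\simeq$, the coordinates of $(\theta^r)_{r\le t}$ are then independent copies of $(\Gamma_r\tau_1+B(\Gamma_r))_{r\le t}$. For $r,k\le t$, the law of large numbers, the martingale property and Gaussian integration by parts give

$$
\frac{d^r\cdot d^k}N\to D_r\delta_{rk},\qquad
\frac{d^r\cdot\tau}N\to D_r,\qquad
\frac{m^k\cdot g_r}N\to\lambda\sqrt{D_r}\,(1-q_k)\mathbf 1_{\{r<k\}}.
$$

In particular $d^r\simeq\sqrt{ND_r}\,e_r$. Equation (C1) also gives $\sqrt N e_t^\top We_r=e_t\cdot g_r$ for $r<t$. Since $\|W\|$ is bounded in probability,

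$$
\begin{aligned}
Wd^t&\simeq\sqrt{D_t}\,g_t+\eta\sum_{r<t}\frac{d^t\cdot g_r}{N\sqrt{D_r}}\,d^r\\
&\simeq\sqrt{D_t}\,g_t+\eta\lambda\big[(1-q_t)m^{t-1}-(1-q_{t-1})m^{t-2}\big].
\end{aligned}
$$

The bracket cancels the difference of the correction terms in Eq. (C2). This proves Eq. (C3), and hence the convergence of both overlaps in probability.

For the rate, fix $\tau$ and write $W=(aG+a'G^\top)/\sqrt N$. Here $G$ has independent standard Gaussian entries, $a^2+a'^2=1$ and $2aa'=\eta$. The event $\|G\|\le3\sqrt N$ fails with probability at most $e^{-N/2}$.

On this event, induction in Eq. (C2), using $\|m^r\|\le\sqrt N$, shows that $m^t$ is Lipschitz in $(z,G)$ with a constant independent of $N$. Both overlaps are therefore $O(N^{-1/2})$-Lipschitz. Extend them to the whole space with the same constant, and apply Gaussian concentration about the median. ∎

## Appendix D: The information in the recurrent layer

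Let $\langle\cdot\rangle$ denote the posterior average given $(\theta,A)$. Put $M=\langle\tau\rangle$ and $\bar q_N(\Gamma_0)=\mathbb E\|M\|^2/N$.

**Lemma 2.** *As $N\to\infty$, $\bar q_N(\Gamma_0)\to q_*$.*

The proof is the area argument of [9], with Gaussian side information.

*Proof.* The antisymmetric part of $A$ is independent of $\tau$, $\theta$ and the symmetric part. We may therefore replace $A$ by

$$
S=\frac{A+A^\top}{\sqrt{2(1+\eta)}} .
\tag{D1}
$$

This matrix has the form (A2), with reciprocity $1$ and with $\lambda^2$ replaced by $\ell=2\lambda^2/(1+\eta)$. We now regard $\ell$ as a variable.

Let $p_N(\ell)=N^{-2}\sum_{i,j}\mathbb E\langle\tau_i\tau_j\rangle^2$, which is nondecreasing in $\ell$. Apply Lemma 1 to $S$. Using $m^t$ to estimate $\tau$, and $m^tm^{t\top}$ to estimate $\tau\tau^\top$, we obtain

$$
\liminf\bar q_N\ge q(\ell),\qquad\liminf p_N(\ell)\ge q(\ell)^2 .
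\tag{D2}
$$

In a Gaussian channel, the derivative of the mutual information with respect to the squared signal amplitude is half the minimum mean-square error [20]. Consequently,

$$
\frac1NI(\tau;S\mid\theta)\Big|_{\ell=L}=\frac14\int_0^L(1-p_N)\,d\ell,\qquad
H_0:=H(\tau_1\mid\theta_1)=\frac12\int_{\Gamma_0}^\infty(1-F)\,d\Gamma .
$$

The information on the left equals $H_0-H(\tau\mid\theta,S)/N$. The fraction of wrong signs in $m^t$ is at most $\|m^t-\tau\|^2/N$, which tends to $1-q_t$. Fano's inequality, applied to each coordinate, therefore gives for large $L$

$$
\liminf\frac14\int_0^L(1-p_N)\,d\ell\ge H_0-H_2\big(1-q(L)\big),
$$

where $H_2$ is the binary entropy.

On the other hand, differentiating in $L$ and using Eq. (4) verifies that

$$
\frac14\int_0^L(1-q^2)\,d\ell=\frac L4\big(1-q(L)\big)^2+\frac12\int_{\Gamma_0}^{\Gamma_0+Lq(L)}(1-F)\,d\Gamma .
$$

The last term is at most $H_0$. Subtracting,

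$$
\limsup\int_0^L(p_N-q^2)\,d\ell\le L\big(1-q(L)\big)^2+4H_2\big(1-q(L)\big).
$$

The right side tends to zero as $L\to\infty$, because $1-q(L)\le1/L$. By Eq. (D2) and bounded convergence, the negative part of the integrand contributes nothing in the limit. Hence $p_N\to q^2$ in $L^1$ on every bounded interval. Since $p_N$ is monotone and $q$ is continuous, the convergence holds at every $\ell>0$.

Finally, $\bar q_N$ and $p_N$ are the first and second moments of the overlap between two posterior samples. Thus $\bar q_N\le\sqrt{p_N}$, which together with Eq. (D2) proves the lemma. ∎

## Appendix E: Upper bound in Result 3

Let $\delta^2=\Lambda/N$, which tends to zero because $\gamma,\gamma'>-1$. A sufficient statistic for the data (A3) is

$$
y=\frac{\delta_{\rm in}y^{\rm in}+\delta_{\rm out}y^{\rm out}}{\delta}=\tau_0\,\delta\,\tau+g,\qquad g\sim\mathcal N(0,I).
$$

Let $M'=\mathbb E[\tau\mid\theta,A,y,\tau_0]$. Given $\tau_0$, the vector $\theta+\tau_0\delta y$ is sufficient for $(\theta,y)$, and it is a field of strength $\Gamma_0+\delta^2$. Thus $\mathbb E\|M'\|^2/N=\bar q_N(\Gamma_0+\delta^2)$. The function $\bar q_N$ is nondecreasing, and by Lemma 2 its limit is continuous. Therefore

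$$
\mathbb E\|M'\|^2=N\big(q_*+o(1)\big),\qquad
\mathbb E\|M'-M\|^2=\mathbb E\|M'\|^2-\mathbb E\|M\|^2=o(N).
\tag{E1}
$$

Now condition on $(\theta,A)$. Let $P_\pm$ be the law of $y$ given $\tau_0=\pm1$, and let $P_0=\mathcal N(0,I)$. Then

$$
\frac{dP_\pm}{dP_0}=e^{\phi(\pm y)},\qquad\phi(y)=\log\big\langle e^{\delta y\cdot\tau}\big\rangle-\frac\Lambda2 .
$$

The function $\phi$ is convex and $\sqrt\Lambda$-Lipschitz. When $\tau_0=1$, its gradient is $\delta M'$.

We use two inequalities for a law $P$ and a Gaussian $P'$ with identity covariance:

- The logarithmic Sobolev inequality [21] states that $\mathrm{KL}(P\|P')\le\frac12\mathbb E_P\|\nabla\log(dP/dP')\|^2$.
- Talagrand's inequality [22] states that $P$ and $P'$ have a coupling with mean-square distance at most $2\,\mathrm{KL}(P\|P')$.

**Case 1: $\Lambda$ is constant.** The first inequality gives

$$
\mathrm{KL}\big(P_+\,\|\,\mathcal N(\delta M,I)\big)\le\frac{\Lambda}{2N}\,\mathbb E_+\|M'-M\|^2 .
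$$

By Eq. (E1), the right side tends to zero on average, and the same holds for $P_-$. Pinsker's inequality then allows us to replace $P_\pm$ by $\mathcal N(\pm\delta M,I)$ at a cost of $o(1)$ in the error. Since $x\mapsto Q(\sqrt x)$ is convex,

$$
P_{\rm err}\ge\mathbb E\,Q(\delta\|M\|)-o(1)\ge Q\big(\sqrt{q_*\Lambda}\big)-o(1).
$$

**Case 2: $\Lambda\to\infty$.** An additive error of $o(1)$ is now too large. We use convexity instead, in the spirit of the HWI inequality [23].

Put $K=\mathrm{KL}(P_+\|P_0)$ and $\mathcal I=\mathbb E_+\|\nabla\phi\|^2$. Couple $Y\sim P_+$ and $G\sim P_0$ so that $\mathbb E\|Y-G\|^2\le2K$. Since $\mathbb E\phi(Y)=K$,

$$
\mathbb E\phi(G)\ge\mathbb E\big[\phi(Y)+\nabla\phi(Y)\cdot(G-Y)\big]\ge K-\sqrt{2K\mathcal I}\ge-\frac{\mathcal I}2 .
$$

The function $[\phi(G)-\phi(-G)]/2$ is centered and $\sqrt\Lambda$-Lipschitz. By the Gaussian Poincaré inequality, its mean absolute value is at most $\sqrt\Lambda$. Jensen's inequality now bounds the error of the best test:

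$$
\tfrac12\,\mathbb E\,e^{\min\{\phi(G),\phi(-G)\}}\ge\tfrac12\exp\big(-\mathcal I/2-\sqrt\Lambda\big).
$$

By Eq. (E1), the average of $\mathcal I$ over $(\theta,A)$ is $\Lambda(q_*+o(1))$. A second application of Jensen's inequality gives

$$
P_{\rm err}\ge\exp\big[-\tfrac12\big(q_*+o(1)\big)\Lambda\big].
$$

Both cases are uniform over the dynamics and $T$. Hence $SNR_{\max}^2\le(q_*+o(1))\Lambda$. ∎

## Appendix F: Attaining the bound

We work in the original network, where $\tau=\mathbf 1$ and $\tau_0=1$.

A rule of the form (1) can be made odd by letting neuron $i$ multiply all its inputs and its output by $\operatorname{sign}h_i$. This runs the rule on the transformed network (A1) with $\tau_i=\operatorname{sign}h_i$ and $\tau_0=1$, and then transforms the activities back. Below, the vector $m$ is covariant under this transformation and the scalars $\sigma$ and $U$ are invariant. We may therefore ignore oddness when describing the steps.

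### Step 1: communication within the layer

In the first $N$ steps, the neurons emit the value 1 one at a time. Neuron $i$ thereby records its incoming weights $A_{ij}$, which are almost surely nonzero. After this, any neuron can broadcast a number in one step: it emits that number alone, and each receiver divides by the known weight.

In the next $N$ steps, neuron 1 broadcasts its weights $A_{1j}$. Any numbers $c_j$ held by the neurons can now be summed in two steps. Each neuron $j$ emits $c_j/A_{1j}$, and neuron 1 receives $\sum_jc_j$ and broadcasts it.

### Step 2: the optimal activity pattern

Taking $c_j=A_{ji}m_j$ for each $i$ in turn computes $A^\top m$ in $2N$ steps. The layer can therefore run $k$ iterations of Eq. (C2) for the symmetrized matrix (D1), with its own parameters, in $k(2N+1)$ steps. Call the result $m$.

Fix a small $\epsilon>0$. By Lemma 1, for a large fixed $k$,

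$$
\cos(m,\mathbf 1)\ge\sqrt{q_*-\epsilon}
\tag{F1}
$$

except with probability $e^{-cN}$.

Without feedback, the layer emits $m$. Since $m$ is independent of $\tilde w$, the error is

$$
P_{\rm err}=\mathbb E\,Q\big(\sqrt{\Lambda_{\rm in}}\cos(m,\mathbf 1)\big).
\tag{F2}
$$

As $\Lambda_{\rm in}=o(N)$, the exceptional event is negligible. This proves Result 3 without feedback, using $O(N)$ steps for each $\epsilon$.

### Step 3: choosing its sign

With feedback, the layer first emits $m$. The decision is $\sigma=\operatorname{sign}(\tilde w\cdot m)$, and neuron $i$ receives $\sigma\tilde v_i$. By Step 1, all neurons can then obtain $\sigma\,m\cdot y^{\rm out}$.

Next, each neuron $j$ in turn adds a number $a$ to its activity $m_j$, with $a$ running through a finite grid. The decision changes at $a_j=-\tilde w\cdot m/\tilde w_j$, and neuron $j$ sees the change in its feedback input. As the grid becomes wider and finer, this determines $a_j$. Since

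$$
\sum_ja_j^{-2}=\frac{\|y^{\rm in}\|^2}{(m\cdot y^{\rm in})^2},\qquad |m\cdot y^{\rm in}|=\sigma\,m\cdot y^{\rm in},
$$

the neurons obtain, in the limit, the number $\sigma U$, where

$$
U=m\cdot\big(R\,\delta_{\rm in}y^{\rm in}+\delta_{\rm out}y^{\rm out}\big),\qquad R=\sqrt N/\|y^{\rm in}\| .
$$

Finally the layer emits $\operatorname{sign}(\sigma U)\,m$, and the resulting decision is $\operatorname{sign}U$. For each $N$, the infimum of the error over finite grids is therefore at most $\Pr(U\le0)$.

For constant $\Lambda$, we have $R\to1$ in probability. With $R$ replaced by 1, the variable $U$ is Gaussian given $m$, with ratio of mean to standard deviation $\sqrt\Lambda\cos(m,\mathbf 1)$. Hence

$$
\limsup\Pr(U\le0)\le Q\big(\sqrt{(q_*-\epsilon)\Lambda}\big).
$$

For $\Lambda\to\infty$, we use that $|R-1|\le\epsilon$ except with exponentially small probability. Since $U$ is affine in $R$, the event $U\le0$ then implies the same event with $R$ replaced by $1-\epsilon$ or by $1+\epsilon$. For a fixed value of $R$, the conditional ratio of mean to standard deviation is

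$$
\frac{R\Lambda_{\rm in}+\Lambda_{\rm out}}{\sqrt{R^2\Lambda_{\rm in}+\Lambda_{\rm out}}}\,\cos(m,\mathbf 1).
$$

Together with Eq. (F1), this gives

$$
\Pr(U\le0)\le2\,Q\Big(\tfrac{1-\epsilon}{1+\epsilon}\sqrt{(q_*-\epsilon)\Lambda}\Big)+e^{-c'N}.
$$

The last term is negligible because $\Lambda=o(N)$. Letting $\epsilon\to0$ completes the proof of Result 3. ∎

## Appendix G: Accuracy at sublinear times

The second limit in Result 4 follows from Appendix E and Step 2 of Appendix F. The first plateau is attained by Eq. (C2), through Lemma 1 and Eq. (F2). It remains to show that no dynamics with $T=o(N)$ exceeds it.

We work with the data (A2). Let $e_1,\dots,e_T$ be the Gram–Schmidt vectors of the activities. If an activity lies in the span of the earlier vectors, choose the next unit vector by any fixed measurable rule. Put

$$
a_t=\frac{e_t\cdot\tau}{\sqrt N},\qquad\rho_t=\sum_{r\le t}a_r^2\le1 .
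$$

The final activity satisfies $\cos^2(x(T),\tau)\le\rho_T$ and is independent of the readout noise. As in Eq. (F2), $P_{\rm err}\ge\mathbb E\,Q(\sqrt{\Lambda_{\rm in}\rho_T})$. It therefore suffices to prove that $\rho_T\le q(\lambda^2)+o(1)$ in probability, uniformly over the dynamics.

### Step 1: what one update reveals

With the variables of Eq. (C1), define

$$
Y_t=\lambda a_t\tau+g_t,\qquad Z_{rt}=c_{rt}\sqrt N\,a_ra_t+z_{rt}\quad(r\le t),
\tag{G1}
$$

where $c_{tt}=\lambda/\sqrt{1+\eta}$ and $c_{rt}=\lambda\sqrt{(1-\eta)/(1+\eta)}$ for $r<t$.

Substitution shows that Eq. (C1) remains true with $(W,g,z)$ replaced by $(A,Y,Z)$. Hence $e_{t+1}$ is a function of $\theta$ and of the observations (G1) up to step $t$. Let $P$ denote the joint law of $(\tau,\theta,Y,Z)$. We keep the same functions $e_t$ under the other laws introduced below.

### Step 2: rounding the overlaps

Round each $a_t$ toward zero to a multiple $\hat a_t$ of $N^{-1/2}$. Let $\hat P$ be the law generated sequentially by Eq. (G1) with $\hat a$ in place of $a$. We have

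$$
\|a-\hat a\|^2\le T/N,\qquad\|aa^\top-\hat a\hat a^\top\|_F\le2\|a-\hat a\| .
$$

The total squared change in the conditional means is therefore at most $CT$ on every path, with $C=C(\lambda,\eta)$. The Gaussian likelihood ratio then satisfies $\hat{\mathbb E}(dP/d\hat P)^2\le e^{CT}$. By the Cauchy–Schwarz inequality, every event $E$ obeys

$$
P(E)^2\le e^{CT}\hat P(E).
\tag{G2}
$$

The vector $\hat a$ belongs to the set $\mathcal B$ of grid points in the unit ball, and

$$
|\mathcal B|\le\sum_{k\in\mathbb Z^T}e^{T-T\|k\|^2/N}\le\Big[e\big(1+\sqrt{\pi N/T}\big)\Big]^T .
\tag{G3}
$$

For fixed $\nu\in\mathcal B$, let $P_\nu$ be the law generated with $\nu$ in place of $a$. The densities of $\hat P$ and $P_\nu$ agree on the event $\hat a=\nu$. Thus

$$
\hat P(E)=\sum_{\nu\in\mathcal B}P_\nu\big(E\cap\{\hat a=\nu\}\big).
\tag{G4}
$$

### Step 3: a product posterior

Under $P_\nu$, the variables $Z$ carry no information about $\tau$. Given $\theta$ and the observations up to step $t$, the signs $\tau_i$ are independent, with means

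$$
m_i=\tanh\Big(\theta_i+\lambda\sum_{r\le t}\nu_rY_{r,i}\Big).
$$

The $m_i$ are themselves independent, with second moment $F_\nu=F(\Gamma_0+\lambda^2\sum_{r\le t}\nu_r^2)$. Fix $0<\epsilon\le1$. By Hoeffding's inequality, $\|m\|^2/N\le F_\nu+\epsilon$ except with probability $e^{-2N\epsilon^2}$.

The projection $\Pi_{t+1}$ is determined by the same observations. Conditionally on them, $\mathbb E e^{v\cdot(\tau-m)}\le e^{\|v\|^2/2}$ for every vector $v$. Averaging over $v\sim\mathcal N(0,\Pi_{t+1}/2)$ gives

$$
\mathbb E\exp\big(\|\Pi_{t+1}(\tau-m)\|^2/4\big)\le2^{T/2}.
$$

Since $\sqrt{N\rho_{t+1}}\le\|m\|+\|\Pi_{t+1}(\tau-m)\|$ and $\|m\|\le\sqrt N$, we conclude that

$$
P_\nu(\rho_{t+1}>F_\nu+4\epsilon)\le e^{-2N\epsilon^2}+2^{T/2}e^{-N\epsilon^2/4}.
$$

On the event $\hat a=\nu$ we have $F_\nu\le F(\Gamma_0+\lambda^2\rho_t)$, because the rounding is toward zero. Summing over $t$ and using Eqs. (G2)–(G4) gives

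$$
P\Big(\rho_{t+1}>F(\Gamma_0+\lambda^2\rho_t)+4\epsilon\ \text{ for some }t<T\Big)^2
\le\exp\Big(C'T\log\frac{eN}T-\frac{N\epsilon^2}4\Big).
$$

The right side tends to zero when $T=o(N)$. Outside this event, induction from $\rho_0=0$ bounds $\rho_T$ by the unique positive solution of $\rho=F(\Gamma_0+\lambda^2\rho)+4\epsilon$. That solution tends to $q(\lambda^2)$ as $\epsilon\to0$, which proves Result 4. ∎
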